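# A Short Proof of Gaussian Privacy Amplification in the Generalized Shuffle Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cao, and Ge analyze shuffling with personalized privacy parameters through a pair of multinomial distributions. Their main theorem says that this pair satisfies $\mu$-Gaussian differential privacy up to an error $O(n^{-1/2})$. We prove the theorem, with an explicit constant, by computing one second moment. A short induction then lowers the error to $O(n^{-1})$ for the same $\mu$. Neither argument uses a central limit theorem. We also give a direct proof for the shuffled adaptive process. There the error includes the average of the local $\delta_i$, and we show that such a term is necessary.

## Introduction

In the shuffle model (Bittau et al. 2017), a random permutation hides which user produced which locally randomized report. The resulting central guarantee can be much stronger than the local one (Erlingsson et al. 2019; Balle et al. 2019; Feldman, McMillan, and Talwar 2022).

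Chen, Cao, and Ge (2024), henceforth CCG, study this effect for personalized parameters $(\epsilon_i,\delta_i)$. Put

$$
q_i=\frac{1-\delta_i}{1+e^{\epsilon_i}},\qquad
S=\sum_{i=1}^n q_i-\max_i q_i,\qquad
\bar q=\frac S{n-1},\qquad
\mu=\sqrt{\frac2S}.
$$

Their main result (CCG Theorem 2) bounds the trade-off function of two count distributions:

$$
T(\rho_0,\rho_1)(\alpha)\ge G_\mu\Big(\alpha+\frac C{\sqrt{n-1}}\Big)-\frac C{\sqrt{n-1}}. \tag{1}
$$

Their proof approximates each distribution by a bivariate Gaussian. However, only the difference of the two distributions matters, and that difference is described by an average of random signs. This leads to the following results.

Firstly, we prove (1) for all privacy parameters, with $C=(8\bar q)^{-1/2}$. **Lemma 1 and Theorem 1, with the one-line Fact 1, are the entire proof.** The constant is independent of $n$ when $\bar q$ is bounded below, and no absolute constant is possible.

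Secondly, we strengthen (1). Its error has the same order as $\mu$, so it cannot distinguish $\mu$ from a constant multiple of $\mu$. Theorem 2 lowers the error to $\mu^2/4$, again by elementary means.

Thirdly, we treat the shuffled process. CCG pass from the pair to the process by a reduction (CCG Theorem 1) that fails in its stated generality, as the Appendix shows. Theorem 3 proves the corrected conclusion without any reduction. Theorem 4 lowers its error to $O(1/n)$ for pure randomizers.

## Preliminaries

Throughout, $n\ge2$, $0\le\epsilon_i<\infty$, $0\le\delta_i\le1$ and $S>0$.

**Definition 1 (Local Differential Privacy).** A randomizer $\mathcal R$ is $(\epsilon,\delta)$-LDP if $\mathbb P(\mathcal R(x)\in A)\le e^\epsilon\,\mathbb P(\mathcal R(x')\in A)+\delta$ for all inputs $x,x'$ and all events $A$.

### Privacy Tools

A *test* is a measurable function $\phi$ with values in $[0,1]$, and $P\phi$ is its mean under $P$. Following Dong, Roth, and Su (2022), let

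$$
T(P,Q)(\alpha)=\inf\{1-Q\phi:\ P\phi\le\alpha\},\qquad
G_\mu(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big),
$$

where $\Phi$ is the standard normal distribution function. Set $G_\mu(\alpha)=0$ for $\alpha\ge1$. We write $TV(P,Q)=\sup_\phi|P\phi-Q\phi|$.

**Definition 2 (Approximate Gaussian Differential Privacy).** The pair $(P,Q)$ is *$\mu$-GDP up to $\eta$* if $T(P,Q)(\alpha)\ge G_\mu(\alpha+\eta)-\eta$ for all $\alpha\in[0,1]$. A mechanism has this property if its output laws on every two datasets that differ in one record have it.

The property is preserved when $\mu$ or $\eta$ increases.

**Fact 1.** *If $TV(P,Q)\le2\eta$, then $(P,Q)$ is $\mu$-GDP up to $\eta$.*

Indeed, $T(P,Q)(\alpha)\ge(1-\alpha-2\eta)_+$, while $G_\mu(\alpha+\eta)\le(1-\alpha-\eta)_+$.

## Privacy Analysis of the Multinomial Pair

### Privacy Amplification Effect

We begin with the pair that appears in (1).

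**Definition 3 (Multinomial Pair).** Each of $n$ users independently reports $+1$, $-1$ or $0$. For a user $i<n$ the probabilities are $q_i,\ q_i,\ 1-2q_i$. For user $n$ they are $e^{\epsilon_n}q_n,\ q_n,\ \delta_n$ under hypothesis $0$, and the first two are exchanged under hypothesis $1$. The law of the three counts under hypothesis $b$ is $\rho_b$.

Since $\mu$ is symmetric in the users, the results below hold whichever user is called $n$.

We place both laws on one probability space. Take uniform signs $\xi_1,\dots,\xi_n$ and Bernoulli variables $B_1,\dots,B_n$, all independent, with $\mathbb EB_i=2q_i$ for $i<n$ and $\mathbb EB_n=1-\delta_n$. Let $U$ be the count vector of the reports $B_i\xi_i$. With $\tau=\tanh(\epsilon_n/2)$, put

$$
M=1+\sum_{i<n}B_i,\qquad
Y=\frac{\tau B_n}{M}\sum_{i=1}^nB_i\xi_i,\qquad
\sigma=\Big(2\sum_{i<n}q_i\Big)^{-1/2}\le\frac\mu2 .
$$

**Lemma 1.** *For every test $\phi$ and $b\in\{0,1\}$,*

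$$
\rho_b\phi=\mathbb E\big[\phi(U)\,(1+(-1)^bY)\big]. \tag{2}
$$

*Moreover, $\mathbb E[1/M]\le\sigma^2$.*

**Proof:** Weighting by $1+(-1)^b\tau B_n\xi_n$ gives the last report its law under hypothesis $b$ and leaves the other reports unchanged. Given $B$ with $B_n=1$, the vector $U$ is a symmetric function of the $M$ signs with $B_i=1$. We may therefore replace $\xi_n$ in the weight by the average of these signs, which gives (2). Finally,

$$
\mathbb E\frac1M=\int_0^1\mathbb E\,t^{M-1}\,dt
=\int_0^1\prod_{i<n}\big(1-2q_i(1-t)\big)\,dt
\le\int_0^1e^{-(1-t)/\sigma^2}\,dt\le\sigma^2.\qquad\square
$$

**Theorem 1 (The CCG Bound).** *The pair $(\rho_0,\rho_1)$ is $\mu$-GDP up to $\mu/4$. That is, (1) holds with $C=(8\bar q)^{-1/2}$.*

**Proof:** We have $\mathbb EY=0$ and $\mathbb E[Y^2\mid B]\le1/M$. By Lemma 1,

$$
|\rho_0\phi-\rho_1\phi|=\big|\mathbb E[(2\phi(U)-1)Y]\big|\le\sqrt{\mathbb EY^2}\le\sigma\le\mu/2 .
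$$

Apply Fact 1. $\square$

### Reducing the Error

For fixed $\alpha\in(0,1)$ and small $\mu$, the gap $1-\alpha-G_\mu(\alpha)$ has order $\mu$. To obtain an error smaller than this gap, we replace the Cauchy–Schwarz inequality in the last proof by a sharper one.

Let $I(a)=\Phi'(\Phi^{-1}(a))$, with $I(0)=I(1)=0$. Differentiation gives $I'=-\Phi^{-1}$ and $I''=-1/I$. Thus $I$ is concave, $1/I$ is convex on $(0,1)$, and $0\le I\le0.4$.

**Lemma 2.** *For $c\in\mathbb R^k$ and every test $\phi$ of independent uniform signs $\xi_1,\dots,\xi_k$,*

$$
\Big|\mathbb E\Big[\phi\sum_jc_j\xi_j\Big]\Big|\le\Big(\|c\|_2+\tfrac12\|c\|_\infty\Big)\,I(\mathbb E\phi).
$$

**Proof:** Let $0<a<1$. The even function $d\mapsto\frac12(I(a+d)+I(a-d))$ has second derivative at most $-1/I(a)$, because $1/I$ is convex. Hence, whenever $a\pm d\in[0,1]$,

$$
\frac{I(a+d)+I(a-d)}2\le I(a)-\frac{d^2}{2I(a)}. \tag{3}
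$$

Assume $c\ne0$. Put $w_j=(c_1^2+\dots+c_j^2)^{1/2}$ and $s_j=w_j+\frac12\|c\|_\infty$. Since $w_j\le w_{j-1}+\|c\|_\infty$,

$$
c_j^2=(w_j+w_{j-1})(w_j-w_{j-1})\le2s_{j-1}(s_j-s_{j-1}).
$$

We prove by induction that $\mathbb E[\phi\sum_{i\le j}c_i\xi_i]\le s_jI(a)$ for every test $\phi$ of $j$ signs with mean $a$. The cases $j=0$ and $a\in\{0,1\}$ are trivial. Otherwise, let $a\pm d$ be the mean of $\phi$ given $\xi_j=\pm1$. Applying the induction hypothesis to both restrictions, and then (3), gives

$$
\mathbb E\Big[\phi\sum_{i\le j}c_i\xi_i\Big]
\le c_jd+s_{j-1}\Big(I(a)-\frac{d^2}{2I(a)}\Big)
\le\Big(s_{j-1}+\frac{c_j^2}{2s_{j-1}}\Big)I(a)\le s_jI(a).
$$

The middle step maximizes a quadratic in $d$. Replacing $c$ by $-c$ gives the absolute value. $\square$

We shall use the lemma when $c$ and $\phi$ also depend on randomness that is independent of the signs. Condition on that randomness, and then average using the concavity of $I$ and $I\le0.4$. For every constant $s\ge0$, this gives

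$$
\Big|\mathbb E\Big[\phi\sum_jc_j\xi_j\Big]\Big|
\le sI(\mathbb E\phi)+0.4\,\mathbb E\Big[(\|c\|_2-s)_++\tfrac12\|c\|_\infty\Big]. \tag{4}
$$

**Lemma 3.** *Let $s,r\ge0$. Suppose every test satisfies $\frac12|P\phi-Q\phi|\le sI(a)+r$, where $a=\frac12(P\phi+Q\phi)$. Then $(P,Q)$ is $2s$-GDP up to $\eta=r+s^2/8$.*

**Proof:** Put $t=\Phi^{-1}(a)$, allowing $t=\pm\infty$. Since $|\Phi''|\le1/4$, Taylor's theorem shows that $a\pm sI(a)$ is within $s^2/8$ of $\Phi(t\pm s)$. Therefore $P\phi\ge\Phi(t-s)-\eta$ and $Q\phi\le\Phi(t+s)+\eta$. If $P\phi\le\alpha$, it follows that

$$
1-Q\phi\ge\Phi(-t-s)-\eta=G_{2s}\big(\Phi(t-s)\big)-\eta\ge G_{2s}(\alpha+\eta)-\eta.\qquad\square
$$

**Theorem 2 (Error of Order $1/n$).** *The pair $(\rho_0,\rho_1)$ is $\mu$-GDP up to*

$$
\frac{\mu^2}4=\frac1{2\bar q\,(n-1)}.
$$

**Proof:** Since $\mathbb EM=1+\sigma^{-2}$, Jensen's inequality gives $\mathbb EM^{-1/2}\ge\sigma(1+\sigma^2)^{-1/2}\ge\sigma-\sigma^3/2$. With Lemma 1, this yields

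$$
\mathbb E(M^{-1/2}-\sigma)^2\le2\sigma^2-2\sigma(\sigma-\sigma^3/2)=\sigma^4 .
$$

The coefficients of the signs in $Y$ satisfy $\|c\|_2\le M^{-1/2}$ and $\|c\|_\infty\le1/M$. Put $a=\frac12(\rho_0\phi+\rho_1\phi)=\mathbb E\phi(U)$. By (2) and (4),

$$
\tfrac12|\rho_0\phi-\rho_1\phi|=|\mathbb E[\phi(U)Y]|\le\sigma I(a)+0.6\,\sigma^2 .
$$

Lemma 3 gives $2\sigma$-GDP up to $0.725\,\sigma^2$, and $2\sigma\le\mu$. $\square$

### Comparison with Existing Results

CCG prove (1) using a bivariate Berry–Esseen estimate, the inverse of the covariance matrix, and two applications of a chaining inequality for trade-off functions. They state the estimate in total variation. A lattice law and a Gaussian law are at total variation distance one, so that step also needs repair. Our proofs use none of these ingredients. Theorem 2 proves the rate $O(1/n)$ on which CCG's numerical comparison relies.

The multinomial pair originates with Feldman, McMillan, and Talwar (2022), and (2) is a form of their expression of the likelihood ratio through the two counts. Wang et al. (2023) and Liu et al. (2024) bound the trade-off function by sums of binomial distribution functions. Those formulas suit numerical accounting, but they need further estimates to yield (1).

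Shvets (2026) points out that an error $O(n^{-1/2})$ is as large as the Gaussian signal. For a fixed binary-input randomizer, he obtains a local expansion of the privacy curve with error $O(1/n)$, using Edgeworth and non-uniform Berry–Esseen estimates.

Lemma 2 is a level-one inequality for functions on the discrete cube. Related bounds appear in Khot et al. (2007), through the Berry–Esseen theorem, and in Eldan, Mikulincer, and Raghavendra (2022). The method of induction from a two-point inequality for $I$ is due to Bobkov (1997).

## Application to the Shuffled Adaptive Process

We use the model of CCG Definition 6, in which the privacy parameters belong to the steps of the process.

**Definition 4 (Shuffled Adaptive Process).** On input $(x_1,\dots,x_n)$, the process $\mathcal A$ draws a uniform permutation $\pi$. It computes $z_j=\mathcal R^{(j)}(z_{1:j-1},x_{\pi(j)})$ for $j=1,\dots,n$ and releases $z=z_{1:n}$. For every history, $\mathcal R^{(j)}(z_{1:j-1},\cdot)$ is $(\epsilon_j,\delta_j)$-LDP.

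Output spaces are standard Borel. We write the finitely many relevant laws at each step as densities with respect to their sum.

**Theorem 3.** *Let $\kappa=\frac1n\sum_ie^{\epsilon_i}$ and $\bar\delta=\frac1n\sum_i\delta_i$. Then $\mathcal A$ is $\mu$-GDP up to*

$$
\eta=\frac12\sqrt{\frac\kappa{n-1}}+\bar\delta .
$$

*In particular, the process satisfies (1) with $C$ independent of $n$ whenever $\kappa=O(1)$ and $\bar\delta=O(n^{-1/2})$.*

**Proof:** The output law depends only on the multiset of records, so write the two datasets as $D_b=(x_1,\dots,x_{n-1},y_b)$. Choose $K$ uniformly in $\{1,\dots,n-1\}$. Overwriting $x_K$ with $y_1$ in $D_0$ gives the same multiset as overwriting $x_K$ with $y_0$ in $D_1$. Let $Q$ be the output law on this random multiset. By symmetry, the triangle inequality and Fact 1, it suffices to prove $TV(\mathcal A(D_0),Q)\le\eta$.

Fix $\pi$, put $J=\pi^{-1}(n)$, and let $P_\pi$ be the conditional output law on $D_0$. The overwritten step $j$ is uniform among the steps other than $J$. Given the history, let $r_j$ and $p_j$ be its densities on inputs $x_{\pi(j)}$ and $y_1$. Define

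$$
g_j=\min(p_j/r_j,\,e^{\epsilon_j}),\qquad h_j=g_j-\int g_jr_j ,
$$

with $g_j=0$ where $r_j=0$. By LDP, $g_jr_j=\min(p_j,e^{\epsilon_j}r_j)$ has mass between $1-\delta_j$ and $1$. Both $p_j$ and $(1+h_j)r_j$ are probability densities that dominate it. Replacing the first by the second at step $j$ therefore moves the output law by at most $\delta_j$ in total variation. The resulting law has density $1+h_j$ with respect to $P_\pi$.

Under $P_\pi$, the $h_j$ are martingale differences with $\mathbb Eh_j^2\le\mathbb Eg_j^2\le e^{\epsilon_j}$. So the distance conditional on $\pi$ is at most

$$
\frac1{n-1}\bigg(\sum_{j\ne J}\delta_j+\frac12\,\mathbb E\Big|\sum_{j\ne J}h_j\Big|\bigg)
\le\frac1{n-1}\bigg(\sum_{j\ne J}\delta_j+\frac12\Big(\sum_{j\ne J}e^{\epsilon_j}\Big)^{1/2}\bigg).
$$

Since $J$ is uniform, averaging over $\pi$ and applying Jensen's inequality gives $\eta$. $\square$

This proof adapts two earlier ideas: swapping with a random record (Erlingsson et al. 2019) and averaging likelihood ratios over positions (Balle et al. 2019; Girgis et al. 2021). For a single nonadaptive randomizer, Han and Niles-Weed (2024) obtain a total variation bound of order $n^{-1/2}$ using permanents.

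For pure randomizers the error can again be lowered. The proof is in the Appendix, and nothing above depends on it.

**Theorem 4.** *Suppose all $\delta_i=0$. Put $\gamma_i=e^{\epsilon_i}-1$, $v_i=2q_i\gamma_i^2$, and*

$$
\nu=\frac{\sqrt{\sum_iv_i-\min_iv_i}}{n-1},\qquad u=\frac{\max_i\gamma_i}{n-1}.
$$

*Then $\mathcal A$ is $\nu$-GDP up to $3u$. Moreover, $\nu\le\mu$ if all $\epsilon_i$ are equal, or if all $\epsilon_i\le\ln9$.*

The last condition includes the range $\epsilon_i\in[0.01,2]$ of CCG's experiments.

## Conclusion and Future Work

The CCG bound follows from a symmetry and one second moment, and an induction on the signs improves its error to $O(1/n)$. Overwriting a random record gives corresponding bounds for the adaptive process.

All our errors are additive, so these bounds do not certify very small central values of $\delta$. For equal pure budgets, Feldman, McMillan, and Talwar (2023) conjecture in their erratum that the multinomial pair dominates the process exactly. Theorem 4 proves a Gaussian approximation to this statement but does not settle it.

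## Appendix

### Limits of the Statements

**The constant in (1) cannot be absolute.** Take $\delta_i=0$ and $e^{\epsilon_i}=n-1$, so that $q_i=1/n$ and $\mu\to\sqrt2$. Reject when nobody reports $+1$. This test has type I error at most $1/n$ and power $(1-1/n)^n\to1/e$. For fixed $C$, the right side of (1) at $\alpha=1/n$ tends to $1$, a contradiction.

**The process needs an additive term in $\bar\delta$.** Let $D_b=(2,\dots,2,b)$. Each step outputs its input with a fixed probability $\delta\in(0,1)$, and a blank otherwise. This is $(0,\delta)$-LDP, so $\rho_0=\rho_1$. Yet rejecting when a $1$ appears has type I error $0$ and power $\delta$. Thus the process is not a post-processing of the pair, and for every fixed $C$ it violates (1) when $n$ is large.

**For the process, $C$ cannot depend on $\bar q$ alone, even when all $\delta_i=0$.** Use the same datasets, with $n$ even. Half of the steps output a blank, with $\epsilon_i=0$. The others use randomized response on $\{0,1,2\}$ with $e^{\epsilon_i}=n^2$. Then $\bar q\to1/4$, while the same test has type I error tending to $0$ and power tending to $1/2$.

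### Proof of Theorem 4

If $u=0$, every step ignores its input and the claim is trivial. Otherwise $\nu>0$. Note that $q_j\gamma_j=1-2q_j=\tanh(\epsilon_j/2)$.

Keep $D_b,K,J,r_j$ from the proof of Theorem 3. Let $p_{b,j}$ be the density of step $j$ on input $y_b$, and let $\mathbb E_b$ denote expectation over $(\pi,z)$ on $D_b$. Put

$$
L_b(\pi,z)=\frac1{n-1}\sum_{j\ne J}\Big(\frac{p_{b,j}}{r_j}(z_j)-1\Big),\qquad
H=L_0-L_1,\qquad
\bar{\mathbb E}=\frac{\mathbb E_0+\mathbb E_1}2 .
$$

Given $\pi$, on either dataset, the summands of $L_b$ are martingale differences. The $j$-th has absolute value and conditional variance at most $\gamma_j$. Hence $L_0$ and $L_1$ have second moments at most $u$ under both $\mathbb E_0$ and $\mathbb E_1$.

**Step 1: Linearization.** Let $\mathbb E^*$ refer to the run on $D_0$ with $x_K$ overwritten by $y_1$. Let $\pi'$ be $\pi$ with the values $K$ and $n$ exchanged. The same run is a run on $D_1$, with permutation $\pi'$ and with $x_K$ overwritten by $y_0$. Therefore every bounded $\psi(\pi,z)$ satisfies

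$$
\mathbb E_0[\psi(1+L_1)]=\mathbb E^*\psi(\pi,z),\qquad
\mathbb E_1[\psi(1+L_0)]=\mathbb E^*\psi(\pi',z). \tag{5}
$$

Fix a test $\phi(z)$ and put $\psi_0=\phi\,(L_0+L_1)/2$. Applying (5) to $\phi$ gives

$$
\mathbb E_0\phi-\mathbb E_1\phi
=\mathbb E_1[\phi L_0]-\mathbb E_0[\phi L_1]
=\bar{\mathbb E}[\phi H]+\mathbb E_1\psi_0-\mathbb E_0\psi_0 .
$$

Passing from $\pi$ to $\pi'$ removes one summand of $L_b$ and adds another, so it changes $\psi_0$ by at most $2u$. Applying (5) to $\psi_0$ and using Cauchy–Schwarz,

$$
|\mathbb E_1\psi_0-\mathbb E_0\psi_0|\le\mathbb E_0|\psi_0L_1|+\mathbb E_1|\psi_0L_0|+2u\le4u .
$$

**Step 2: Comparison with signs.** We have $H=\frac1{n-1}\sum_{j\ne J}X_j$, where $X_j=(p_{0,j}-p_{1,j})/r_j$ is evaluated at $z_j$. Pure LDP gives

$$
|p_{0,j}-p_{1,j}|\le(1-e^{-\epsilon_j})\max_bp_{b,j}\le\gamma_jr_j,
\qquad
|p_{0,j}-p_{1,j}|\le q_j\gamma_j\,(p_{0,j}+p_{1,j}).
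$$

So, given $\pi$ and the history, $|X_j|\le\gamma_j$ and $\mathbb E(X_j)_+=\mathbb E(X_j)_-\le q_j\gamma_j$. Bound a convex function $f$ by its chords on $[-\gamma_j,0]$ and $[0,\gamma_j]$. Under the same conditioning, this gives

$$
\mathbb Ef(X_j)\le q_jf(\gamma_j)+q_jf(-\gamma_j)+(1-2q_j)f(0).
$$

Apply this to the summands one at a time, from last to first. We obtain $\bar{\mathbb E}f(H)\le\mathbb Ef(W)$ for every convex $f$, where

$$
W=\frac1{n-1}\sum_{j\ne J}\gamma_jB'_j\xi_j .
$$

Here $B'_j$ is Bernoulli with mean $2q_j$, and $J$, the $B'_j$ and the signs are independent.

The coefficient vector $c$ of $W$ satisfies $\|c\|_\infty\le u$. Given $J$, the variable $\|c\|_2^2$ has mean at most $\nu^2$ and variance at most $u^2\nu^2$. Thus

$$
\mathbb E(\|c\|_2-\nu)_+\le\frac{\mathbb E(\|c\|_2^2-\nu^2)_+}{\nu}\le u .
$$

**Step 3: The Gaussian bound.** Let $a=\bar{\mathbb E}\phi$. We may assume $0<a<1$, since otherwise $\mathbb E_0\phi=\mathbb E_1\phi$. Put $t=\nu I'(a)$ and $a'=\mathbb P(W>t)$. Use Step 2, then (4) for the test $\mathbf 1\{W>t\}$, and then the concavity of $I$:

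$$
\begin{aligned}
\bar{\mathbb E}[\phi H]-ta&\le\bar{\mathbb E}(H-t)_+\le\mathbb E(W-t)_+\\
&\le\nu I(a')-ta'+0.6u\le\nu I(a)-ta+0.6u .
\end{aligned}
$$

The same holds for $-H$, because $W$ is symmetric. With Step 1,

$$
\tfrac12|\mathbb E_0\phi-\mathbb E_1\phi|\le\tfrac\nu2I(a)+2.3u .
$$

Since $v_j\le2\gamma_j$, we have $\nu^2\le2u$. Lemma 3 now gives $\nu$-GDP up to $2.3u+\nu^2/32\le3u$.

**Step 4: Comparison with $\mu$.** Both $\nu$ and $\mu$ omit an index with the smallest $\epsilon_i$. Let $\bar v$ be the average of the remaining $v_i$, so that $\nu^2/\mu^2=\bar v\bar q/2$. If all budgets equal $\epsilon$, this ratio is $\tanh^2(\epsilon/2)\le1$. In general $v_i=2\gamma_i(1-2q_i)$, so

$$
\frac{\nu^2}{\mu^2}\le\bar q(1-2\bar q)\max_i\gamma_i\le\frac{\max_i\gamma_i}8 ,
$$

which is at most $1$ when all $\epsilon_i\le\ln9$. $\square$
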